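# What Does Variational Simplex Component Analysis Identify?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic simplex component analysis (PRISM) estimates the vertices of a simplex from noisy data by maximum likelihood, and it is provably identifiable. Its likelihood is intractable, which motivates a Dirichlet variational approximation called VIA-PRISM. This study determines what VIA-PRISM converges to when data are unlimited and noise vanishes. The limit is neither volume minimization nor plain matrix factorization; it is a criterion built on the circumsphere. With $N\ge3$ vertices the true simplex is never a solution, and the volume ratio is unbounded when two vertices are close. For $N\ge5$, the solution is a dilation of the truth about its centroid if and only if the truth is regular. In that case we solve the non-convex limit problem globally: the dilation factor depends only on $N$ and tends to $1.0355\ldots$ as $N$ grows. The analysis also yields two ways to restore identifiability in the limit.

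## 1 Introduction

Suppose that we have unlimited data, drawn uniformly from a simplex, and that the noise is as weak as we like. We fit the correct model by variational inference, and we solve the resulting problem globally. Do we get the simplex back? If not, which simplex do we get?

### 1.1 Background and State of the Art

Finding the vertices of a simplex from data is a basic task in hyperspectral unmixing and non-negative matrix factorization. Wu, Ma, Li, So and Sidiropoulos [1] formulated it as a maximum-likelihood (ML) problem, named PRISM. They proved that PRISM is identifiable. They also showed that, without noise, it becomes simplex volume minimization (SVMin), which has its own recovery guarantees [2]. Later studies considered other likelihood approximations [3], better Monte Carlo schemes [4], and sample complexity [5].

The scalable scheme of [1] is a variational inference approximation (VIA), in which each posterior is replaced by a Dirichlet distribution. The identifiability theorem does not cover VIA-PRISM. What is available is a heuristic [1, Remark 2]: at high signal-to-noise ratios (SNRs) the entropy term should be negligible, so that VIA-PRISM should resemble plain simplex-structured matrix factorization (SSMF), which is unidentifiable. Experiments do show a loss at high SNRs [1, 4]. To our knowledge, the simplex that VIA-PRISM actually selects has not been determined.

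### 1.2 Contributions of This Study

*1) The limit problem:* The entropy term does not become irrelevant. It selects among the SSMF solutions by an explicit geometric criterion, from which the volume cancels exactly (Theorem 1).

*2) Its solutions:* Every solution is larger than the true simplex, by a volume factor bounded away from one over all shapes. Two nearby vertices receive almost identical latent coordinates (Theorem 2). For regular simplices with $N\ge5$ we find all global solutions, and we show that no other simplex is merely dilated (Theorem 3). The global solution is our main technical result.

*3) Remedies:* Whitening followed by a universal contraction removes the limiting bias for $N\ge5$. So does one, and only one, change of the Dirichlet prior (Theorem 4).

### 1.3 Related Studies and Organization

Variational approximations are known to bias parameter estimates [6]. The closest result to Theorem 1 is that of Reizinger *et al.* [7], who derived the small-noise limit of the Gaussian mean-field objective and obtained a regularized likelihood. Our pointwise calculation is its Dirichlet counterpart. The difference is that our latent space has a boundary, the boundary is what we want to estimate, and we determine the global optimizers. Other failures of variational inference with Dirichlet latents are known for weak signals, namely an instability [8] and the local stability of posterior collapse [9]. The geometric quantity that appears in our limit is familiar from Delaunay triangulations [10], and it has been used as a regularizer in dictionary learning [11].

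Sections 2 and 3 give the preliminaries and the formulation. Section 4 derives the limit problem, Section 5 studies its solutions, and Section 6 describes the remedies. Section 7 concludes. The longer proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notations

Throughout, $N\ge3$, $d=N-1$ and $M\ge d$. The unit simplex of $\mathbb R^N$ is $\Delta$, and $\Delta^N$ is the set of $N\times N$ matrices with columns in $\Delta$. The columns of $A$ and $W$ are $a_i$ and $w_j$, and the row sums of $W$ are $r_i$. We write $\mathrm{conv}(A)$, $\mathrm{aff}(A)$, $\mathrm{vol}(A)$ and $\mathrm{diam}(A)$ for the convex hull, affine hull, $d$-dimensional volume and diameter of the columns of $A$. The symbol $\Pi$ denotes a permutation matrix. A simplex is *regular* if all its edges have the same length.

### 2.2 Enclosing Simplices and Circumspheres

Let $A_0\in\mathbb R^{M\times N}$ be affinely independent, with columns $v_1,\dots,v_N$. We have $\mathrm{conv}(A)\supseteq\mathrm{conv}(A_0)$ if and only if $AW=A_0$ for some $W\in\Delta^N$. In that case $W$ is invertible, $w_j$ holds the barycentric coordinates of $v_j$ in $A$, and
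$$\mathrm{vol}(A)/\mathrm{vol}(A_0)=1/|\det W|.$$
An important example is
$$K_t=\tfrac1t I+\big(1-\tfrac1t\big)\tfrac1N\mathbf 1\mathbf 1^\top,\qquad t\ge1.$$
The matrix $AK_t^{-1}$ is the dilation of $A$ about its centroid by the factor $t$.

For $\xi\in\Delta$, define
$$Q_A(\xi)=\sum_i\xi_i\|a_i-A\xi\|^2=\sum_{i<k}\xi_i\xi_k\|a_i-a_k\|^2=\sum_i\xi_i\|a_i\|^2-\|A\xi\|^2. \tag{1}$$
If $A$ is affinely independent, with circumcenter $c$ and circumradius $R$, then $Q_A(\xi)=R^2-\|A\xi-c\|^2$. Up to sign, this is the power of the point $A\xi$ with respect to the circumsphere. The last form in (1) gives the following identity.

**Fact 1.** *For any $A$, $W\in\Delta^N$ and $s\in\Delta$,*
$$Q_A(Ws)=Q_{AW}(s)+\sum_js_jQ_A(w_j).$$

### 2.3 Dirichlet Distribution

Let $D(\alpha)$ be the Dirichlet distribution, $B(\alpha)$ its normalizing constant, and $\psi$ the digamma function. We write $\alpha=\eta\mu$ with $\eta>0$ and $\mu\in\Delta$.

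**Fact 2.** *If $u\sim D(\eta\mu)$, then $\mathbb E\|y-Au\|^2=\|y-A\mu\|^2+Q_A(\mu)/(1+\eta)$. Also, as $\eta\to\infty$,*
$$-\mathrm{KL}\big(D(\eta\mu)\,\|\,D(\beta)\big)=\frac d2\log\frac{2\pi e}{1+\eta}+\sum_i\big(\beta_i-\tfrac12\big)\log\mu_i-\log B(\beta)+O(1/\eta),$$
*uniformly for $\mu$ with entries bounded away from zero.*

The first part follows from the Dirichlet covariance. The second follows by applying Stirling's expansions to $-\mathrm{KL}=\log B(\alpha)-\log B(\beta)-\sum_i(\alpha_i-\beta_i)(\psi(\alpha_i)-\psi(\eta))$.

From now on $s$ is uniform on $\Delta$. It is a vector of independent unit exponentials divided by their sum, which implies the next fact.

**Fact 3.** *Let $S=s_1+s_2$, $\Theta=s_1/S$ and $\zeta=(0,0,s_3,\dots,s_N)/(1-S)$. These are independent, $\Theta$ is uniform on $(0,1)$, and $S$ has density proportional to $S(1-S)^{N-3}$.*

## 3 VIA-PRISM Formulation

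The data model of [1] is
$$y=x+\sigma z,\qquad x=A_0s,$$
where $z$ is standard Gaussian and independent of $s$. Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2I)$ density. For a working prior $D(\beta)$, the optimized variational bound is
$$\ell_\sigma(A;y)=\sup_{\alpha>0}\Big\{\mathbb E_{u\sim D(\alpha)}\log\varphi_\sigma(y-Au)-\mathrm{KL}\big(D(\alpha)\,\|\,D(\beta)\big)\Big\}. \tag{2}$$
VIA-PRISM uses the correct prior, $\beta=\mathbf 1$. As in the identifiability analysis of [1], we take infinitely many data points, so the problem is to maximize
$$\mathcal L_\sigma(A)=\mathbb E\,\ell_\sigma(A;y)$$
over all $A\in\mathbb R^{M\times N}$.

Call a sequence $A_n$ *near-optimal* if $\mathcal L_{\sigma_n}(A_n)\ge\sup\mathcal L_{\sigma_n}-o(1)$ for some $\sigma_n\to0$. This includes every sequence of global maximizers. A *high-SNR solution* is a limit point of a near-optimal sequence.

## 4 The High-SNR Limit

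### 4.1 The Limit Result

Define
$$F(A,W)=d\;\mathbb E\log Q_A(Ws)-\sum_{i=1}^N(2\beta_i-1)\,\mathbb E\log (Ws)_i. \tag{3}$$
Call $(A,W)$ *admissible* if $W\in\Delta^N$ has no zero row and $\mathrm{diam}(AW)>0$. We have $(Ws)_i\ge r_i\min_js_j$. By Fact 1 and (1), we also have $Q_A(Ws)\ge\mathrm{diam}(AW)^2(\min_js_j)^2$. Since $\log\min_js_j$ is integrable, $F$ is finite and continuous on admissible pairs.

**Theorem 1.** *Every near-optimal sequence is bounded. The high-SNR solutions are exactly the matrices $A$ that solve*
$$\min_{A\in\mathbb R^{M\times N},\,W\in\Delta^N}F(A,W)\quad\text{s.t.}\quad AW=A_0. \tag{4}$$

The feasible set of (4) is the ambiguity of plain SSMF noted in [1, Fact 3]. For $\beta=\mathbf 1$, the objective reads
$$\mathbb E\Big[d\log\big(R^2-\|x-c\|^2\big)-\sum_i\log\xi_i(x)\Big], \tag{5}$$
where $\xi(x)$ denotes the barycentric coordinates of $x$ in $A$. The first term pulls the circumsphere toward the data. The second pushes the facets away from the data.

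### 4.2 An Intuitive Derivation

Take $M=d$ and put $\nu=\sigma^2(1+\eta)$. By Fact 2, the expression in braces in (2) equals
$$-\frac{\|y-A\mu\|^2}{2\sigma^2}-\frac{Q_A(\mu)}{2\nu}+\frac d2\log\frac e\nu+\sum_i\big(\beta_i-\tfrac12\big)\log\mu_i-\log B(\beta)+O(1/\eta). \tag{6}$$
As $\sigma\to0$, the first term forces $\mu=\xi(x)$. The best $\nu$ is then $Q_A(\mu)/d$, and the value is
$$\ell_0(A;x)=C_0-\frac d2\log Q_A(\xi(x))+\sum_i\big(\beta_i-\tfrac12\big)\log\xi_i(x), \tag{7}$$
with $C_0=\frac d2\log d-\log B(\beta)$. Its expectation is $C_0-F/2$.

For $\beta=\mathbf 1$, exact ML would give $-\log\mathrm{vol}(A)$ instead. The reason for the discrepancy is that the posterior of $x$ becomes spherical, whereas a Dirichlet distribution has its covariance shape fixed by its mean. The formal proof is in Appendix A.

## 5 Solutions of the Limit Problem

In this section $\beta=\mathbf 1$. Problem (4) lives in $\mathrm{aff}(A_0)$, so we may take $M=d$. Its solutions are equivariant under rigid motions and scaling. They are also stable in the following sense, even when the simplex degenerates.

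**Lemma 1.** *Let affinely independent matrices $A_0^n$ converge to $A_*$, with $\mathrm{diam}(A_*)>0$. Let $(A_n,W_n)$ solve (4) for $A_0^n$. Then this sequence is bounded. Each limit point is admissible and minimizes $F$ among the admissible pairs with $AW=A_*$.*

The proof is in Appendix B.

### 5.1 The True Simplex Is Never a Solution

**Theorem 2.** *Let $N\ge3$.*

*(a) There is a constant $c_N>1$ such that, for every $A_0$, every high-SNR solution satisfies $\mathrm{vol}(A)\ge c_N\mathrm{vol}(A_0)$.*

*(b) For each $\delta>0$ there is $\varepsilon=\varepsilon(N,\delta)>0$ with the following property. If $\|v_1-v_2\|\le\varepsilon\,\mathrm{diam}(A_0)$, then every high-SNR solution satisfies*
$$\|w_1-w_2\|\le\delta,\qquad\mathrm{vol}(A)\ge\mathrm{vol}(A_0)/\delta.$$

In the language of unmixing, part (b) says that two similar materials receive nearly the same abundance vector, where they should receive two different unit vectors. Neither more data nor less noise cures this.

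*Proof of Theorem 2:* We begin with (b). Hadamard's inequality gives $|\det W|\le\|w_1-w_2\|$, so only the first bound needs proof. Suppose that it fails. After normalizing the simplices, Lemma 1 gives a matrix $A_*$ whose first two columns coincide, and a minimizing pair $(A,W)$ for $A_*$ with $b:=w_1-w_2\ne0$.

For $\theta\in(0,1)$, let $W_\theta$ be $W$ with both of its first two columns replaced by $\theta w_1+(1-\theta)w_2$. The pair $(A,W_\theta)$ is admissible and $AW_\theta=A_*$. Hence $f(\theta):=F(A,W_\theta)\ge F(A,W)$. On the other hand, $Ws=W_\Theta s$, and $W_\theta s$ depends only on $(S,\zeta)$. Fact 3 gives $F(A,W)=\int_0^1f(\theta)\,\mathrm d\theta$. Thus the continuous function $f$ is constant.

Put $b_0=\sum_ib_i\|a_i\|^2$. As $Ab=0$, the last form in (1) shows that $Q_A(W_\theta s)$ is affine in $\theta$ with slope $Sb_0$. Likewise, $(W_\theta s)_i$ has slope $Sb_i$. Therefore
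$$0=f(\tfrac12+\lambda)-f(\tfrac12)=d\,\mathbb E\log(1+\lambda Z_0)-\sum_{i=1}^N\mathbb E\log(1+\lambda Z_i), \tag{8}$$
where $|Z_i|\le2$ and $Z_i$ has the sign of $b_i$, for $i=0,\dots,N$.

The right side of (8) extends analytically from $|\lambda|<1/2$ to the upper half-plane, where it must also vanish. Let $\lambda$ go to infinity along the imaginary axis and take imaginary parts. We get
$$d\,\mathrm{sgn}(b_0)=\sum_{i=1}^N\mathrm{sgn}(b_i).$$
The vector $b$ is nonzero and sums to zero, so the right side has magnitude at most $N-2<d$. Hence $b_0=0$. But then the right side of (8) is strictly convex in real $\lambda$, a contradiction.

Next, suppose that (a) fails. Lemma 1 gives a limit $A_*$ and a minimizing pair with $|\det W|=1$. By Hadamard's inequality $W$ is a permutation, so $(A_*,I)$ is minimizing too. By (b), the columns of $A_*$ are distinct. Thus $Q_{A_*}(s)$ is at least a constant times $1-\|s\|^2\ge1-\max_js_j$. Since $\mathbb E[1/(1-s_j)]=d/(d-1)$, the function $1/Q_{A_*}(s)$ is integrable.

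Compare $(A_*,I)$ with $(A_*K_t^{-1},K_t)$ as $t\downarrow1$. By Fact 1, the first term of (3) increases by $O(t-1)$. The second decreases by
$$N\,\mathbb E\log\Big(1+\frac{t-1}{Ns_1}\Big)-N\log t.$$
Divided by $t-1$, this tends to infinity, because $\mathbb E[1/s_1]=\infty$. This contradicts minimality. ∎

### 5.2 When Is the Shape Preserved?

After Theorem 2, the most we can hope for is a rescaled copy of the truth. Define
$$X=Ns_1,\qquad U=\kappa\big(\|s\|^2-\tfrac1N\big)\in[0,1],\qquad\kappa=N/d.$$

**Theorem 3.** *(a) Let $N\ge3$. If some high-SNR solution is a dilation of $A_0$ about its centroid, then $A_0$ is regular.*

*(b) Let $N\ge5$ and let $A_0$ be regular. The high-SNR solutions are exactly the matrices $A_0K_{t_N}^{-1}\Pi$, where $t_N$ is the unique root in $(1,\infty)$ of*
$$2d\;\mathbb E\frac{t^3}{t^2-U}=N\,\mathbb E\frac{(X-1)^2}{X+t-1}. \tag{9}$$
*As $N\to\infty$, $t_N$ converges to the unique root $t_\infty=1.0355\ldots$ of*
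$$t\int_0^\infty\frac{e^{-\lambda}}{\lambda+t-1}\,\mathrm d\lambda=3. \tag{10}$$

Problem (4) is non-convex, so symmetry alone does not give (b). We need one sharp inequality for each term of (5). Let
$$G(t)=\exp\mathbb E\log\frac{X+t-1}{t},\qquad t\ge1.$$

**Lemma 2.** *Let $p\in\Delta$ satisfy $\|p-\mathbf 1/N\|=\sqrt{d/N}/t$. Then $\mathbb E\log(Np^\top s)\le\log G(t)$, with equality only if $p$ is a column of $K_t$. Moreover, $G$ is strictly concave.*

**Lemma 3.** *Let $N\ge5$, let $m\in[1,\infty)^N$, and let $\bar m$ be the mean of the $m_j$. Then*
$$\mathbb E\log\Big(\sum_jm_j^2s_j-U\Big)\ge\mathbb E\log(\bar m^2-U).$$

Lemma 3 is the delicate one. Its left side is concave in the $m_j^2$, so Jensen's inequality points the wrong way. The proofs are in Appendices C and D.

*Proof of Theorem 3(a):* By Theorem 2 the dilation factor exceeds one. Thus $W=K_t$ is positive, and the gradient of (5) with respect to $A$ vanishes. Let $g_k=\nabla_x\xi_k$, and note that $\sum_kg_k=0$.

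Move $a_i$ with velocity $\dot a$. Differentiating $x=A\xi$ shows that $\xi_k(x)$ changes at the rate $-\xi_i(x)g_k^\top\dot a$. The rate of change of $R^2-\|x-c\|^2$ is affine in $x$. It equals $2(a_i-c)^\top\dot a$ at $a_i$ and zero at the other vertices, so it is $2\xi_i(x)(a_i-c)^\top\dot a$. Since $\xi=K_ts$ is exchangeable, stationarity reads
$$2d\;\mathbb E\big[\xi_i/Q_A(\xi)\big](a_i-c)=\big(\mathbb E[\xi_1/\xi_2]-1\big)g_i.$$
Hence $(a_i-c)^\top(a_j-a_k)=0$ whenever $j,k\ne i$. As $\|a_j-c\|=\|a_k-c\|$, this gives $\|a_i-a_j\|=\|a_i-a_k\|$. All edges are therefore equal. ∎

*Proof of Theorem 3(b):* Normalize so that $\sum_jv_j=0$ and $\|v_j\|=1$. Then $\sum_jv_jv_j^\top=\kappa I$ and $\|A_0s\|^2=U$. Take any feasible $(A,W)$. We will find a dilation that does at least as well.

No row of $W$ is constant, because $W_{ij}=\xi_i(v_j)$. Let $t_i\ge1$ be the parameter in Lemma 2 for the $i$th row divided by $r_i$. Put
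$$\omega_i=\frac{N-r_i}{d},\qquad t=\frac1N\sum_i\omega_it_i.$$
The $\omega_i$ are positive and sum to $N$, so $t\ge1$.

First we bound the circumsphere term. We have $\xi_i(x)=r_i/N+g_i^\top x$, and
$$\kappa\|g_i\|^2=\sum_j\Big(W_{ij}-\frac{r_i}N\Big)^2=\frac{r_i^2}{\kappa t_i^2}.$$
From $\xi_i(a_i)=1$ and the Cauchy–Schwarz inequality, we get $r_i\|a_i\|\ge\omega_it_i$. Let $m_j=\sum_iW_{ij}\|a_i\|$. Then $m_j\ge\|v_j\|=1$ and $\bar m\ge t$. Also,
$$Q_A(Ws)=\sum_js_j\sum_iW_{ij}\|a_i\|^2-U\ge\sum_jm_j^2s_j-U.$$
Lemma 3 now gives $\mathbb E\log Q_A(Ws)\ge\mathbb E\log(t^2-U)$.

Second we bound the barrier term:
$$\exp\sum_i\mathbb E\log\big(N(Ws)_i\big)\le\prod_ir_iG(t_i)\le\prod_i\omega_iG(t_i)\le\Big(\frac1N\sum_i\omega_iG(t_i)\Big)^N\le G(t)^N. \tag{11}$$
The first and last steps are Lemma 2. The middle two are the arithmetic-geometric mean (AM-GM) inequality; for the second step, note that $\omega_i$ is the mean of the $r_k$ with $k\ne i$.

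Combining the two bounds, we obtain
$$F(A,W)\ge J(t):=d\,\mathbb E\log(t^2-U)-N\log\frac{G(t)}N=F(A_0K_t^{-1},K_t).$$
Equality in (11) requires that $r_i=1$ and $t_i=t$ for all $i$, and that each row of $W$ is a row of $K_t$. The column sums then force $W=\Pi K_t$.

It remains to minimize $J$. Using $\mathbb EX=1$, we find that $t^2J'(t)$ is the left side of (9) minus the right side. The right side decreases strictly from $\infty$ to $0$. The left side is positive, and it is finite at $t=1$. To see that it is nondecreasing, apply Lemma 3 to $m=t\mathbf 1+\varepsilon b$, with $t>1$ and $\mathbf 1^\top b=0$. By exchangeability, $\mathbb E[s_j\mid U]=1/N$ and $\mathbb E[(b^\top s)^2\mid U]=\|b\|^2U/N$. The coefficient of $\varepsilon^2$ then gives
$$\mathbb E\frac1{t^2-U}\ge2t^2\,\mathbb E\frac U{(t^2-U)^2}\ge2\,\mathbb E\frac U{(t^2-U)^2}.$$
So the derivative of the left side, $2dt^2\,\mathbb E[(t^2-3U)/(t^2-U)^2]$, is nonnegative. Hence (9) has one root, and it is the unique minimizer of $J$.

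Finally, as $N\to\infty$ we have $\mathbb EU=1/(N+1)\to0$, and $X$ converges in law to a unit exponential, with $\mathbb EX^2\le2$. For fixed $t>1$, the two sides of (9), divided by $N$, therefore tend to
$$2t\qquad\text{and}\qquad t^2\int_0^\infty\frac{e^{-\lambda}}{\lambda+t-1}\,\mathrm d\lambda-t.$$
Their difference is strictly increasing and changes sign at the root of (10). Thus $t_N\to t_\infty$. ∎

**Remark 1.** The synthetic experiments of [1] draw the entries of $A_0$ independently and uniformly from $[0,1]$. For fixed $N\ge5$ and $M\to\infty$, we have $\|v_j-v_k\|^2/M\to1/6$ almost surely, so the simplex becomes regular. By Lemma 1 and Theorem 3, the high-SNR solutions have the exact error floor
$$\min_\Pi\frac{\|A-A_0\Pi\|_F^2}{MN}\longrightarrow\frac{(t_N-1)^2(N-1)}{12N}.$$
This is about $10^{-4}$ for large $N$. Such experiments thus probe a benign case, and they would not reveal the failure in Theorem 2(b).

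## 6 Can Identifiability Be Restored?

### 6.1 Whitening and Contraction

Let $\Sigma=\mathrm{Cov}(y)-\sigma^2I$, and choose $L\in\mathbb R^{d\times M}$ with $L\Sigma L^\top=I$. Since $\mathrm{Cov}(s)$ is proportional to $I-\mathbf 1\mathbf 1^\top/N$, the simplex $LA_0$ is regular; this standard reduction is also used in [12]. The map $L$ is injective on $\mathrm{aff}(A_0)=\mathbb Ey+\mathrm{range}(\Sigma)$, so $LA_0$ determines $A_0$.

The noise $Lz$ is no longer white. However, for $M=d$ the proof of Theorem 1 needs only noise that is independent of $s$ and has a finite second moment. Theorem 3 therefore gives the following.

**Corollary 1.** *Let $N\ge5$ and let $A_0$ be any affinely independent matrix. Apply VIA-PRISM to $Ly$. Every high-SNR solution, contracted about its centroid by the factor $1/t_N$, equals $LA_0\Pi$ for some $\Pi$.*

### 6.2 Changing the Prior

The barrier in (3) vanishes for the Jeffreys prior, $\beta=\frac12\mathbf 1$. A similar cancellation is classical in Bayesian asymptotics [13]. Note that the data remain uniform, so this prior is deliberately misspecified.

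**Theorem 4.** *Let $N\ge3$. The high-SNR solutions are the column permutations of $A_0$, for every $A_0$, if and only if $\beta=\frac12\mathbf 1$.*

*Proof of Theorem 4:* Let $\beta=\frac12\mathbf 1$. By Fact 1, every feasible pair has $F(A,W)\ge F(A_0,I)$. Equality holds exactly when $Q_A(w_j)=0$ for all $j$, that is, when $W$ is a permutation.

Conversely, suppose without loss of generality that $\beta_1\ne\frac12$. The function $(2\beta_1-1)\log\theta+(2\beta_2-1)\log(1-\theta)$ is not constant. Its mean over some interval $[\theta_1,\theta_2]\subset(0,1)$, with $\theta_1<\theta_2$, thus exceeds its mean over $(0,1)$. Let $W$ be the identity matrix with columns $j=1,2$ replaced by $\theta_je_1+(1-\theta_j)e_2$.

Choose $A_*$ with positive diameter and equal first two columns. Then $A_*W=A_*$ and $Q_{A_*}(Ws)=Q_{A_*}(s)$, so Fact 3 gives $F(A_*,W)<F(A_*,I)$. By continuity, $F(A_0W^{-1},W)<F(A_0,I)$ for every affinely independent $A_0$ near $A_*$. All permutations of $A_0$ have the value $F(A_0,I)$, so none of them is a solution. ∎

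**Remark 2.** In the algorithm of [1], this change replaces the factors $\alpha_i-1$ and $\eta-N$ by $\alpha_i-\frac12$ and $\eta-\frac N2$. The inner subproblem stays strictly convex, because $h(\alpha)=-\log\Gamma(\alpha)+(\alpha-\frac12)\psi(\alpha)$ is strictly convex. To see this, let $\rho(\lambda)=\lambda/(2\sinh(\lambda/2))$, which is decreasing. Integrating $\psi'(\alpha)=\int_0^\infty e^{-(\alpha-1/2)\lambda}\rho(\lambda)\,\mathrm d\lambda$ by parts gives $h'(\alpha)=1+\int_0^\infty e^{-(\alpha-1/2)\lambda}\rho'(\lambda)\,\mathrm d\lambda$, which is strictly increasing.

## 7 Conclusion and Discussion

We asked what VIA-PRISM identifies, and we found the following.

1. At high SNRs it solves a circumsphere problem, and not SVMin.
2. It always overestimates the simplex, and without bound when two vertices are close.
3. For $N\ge5$ it returns a dilation about the centroid exactly for regular simplices, with the factor given by (9).
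4. Whitening with contraction (for $N\ge5$), or the Jeffreys prior, removes the limiting bias.

We have not proved Theorem 3(b) for $N=3,4$; the restriction enters only through Lemma 3. Our results concern global optima with infinite data and vanishing noise. They do not give finite-noise error rates or guarantees for a particular solver, and the two remedies remain to be tested numerically.

## Appendix

### A. The Formal Proof of Theorem 1

We follow the usual pattern of Γ-convergence. Let $\bar{\mathcal L}_\sigma=\mathcal L_\sigma+(M-d)\log(\sigma\sqrt{2\pi e})-C_0$. We prove two claims.

(i) If $AW=A_0$ and $W\in\Delta^N$ is entrywise positive, then $\liminf_{\sigma\to0}\bar{\mathcal L}_\sigma(A)\ge-F(A,W)/2$.

(ii) If $\sigma_n\to0$ and $\bar{\mathcal L}_{\sigma_n}(A_n)$ is bounded below, then $A_n$ is bounded. Along any subsequence converging to some $A$, this $A$ is feasible for (4) and $\limsup\bar{\mathcal L}_{\sigma_n}(A_n)\le-F(A,W)/2$.

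These claims suffice. Each feasible pair is the limit of the positive pairs $(AK_t^{-1},K_tW)$ as $t\downarrow1$, so (i) gives $\liminf_{\sigma\to0}\sup\bar{\mathcal L}_\sigma\ge-\frac12\inf F$. By (ii), near-optimal sequences are bounded, their limit points attain $\inf F$, and $\sup\bar{\mathcal L}_\sigma\to-\frac12\min F$. Conversely, if $A$ solves (4), then $AK_{t_n}^{-1}$ is near-optimal when $t_n\downarrow1$ slowly enough.

We take $M=d$ until the last step.

*Pointwise limit.* Let $A_n\to A$ with $A$ affinely independent, let $y_n\to x$ with $x$ interior to $\mathrm{conv}(A)$, and let $\sigma_n\to0$. We claim that
$$\ell_{\sigma_n}(A_n;y_n)\to\ell_0(A;x). \tag{12}$$
For the lower bound, choose $A_n\mu=y_n$ and $\nu=Q_{A_n}(\mu)/d$ in (6). For the upper bound, let $\eta_n\mu_n$ attain (2) within $o(1)$. Its value is bounded below and $\mathrm{KL}\ge0$, so Fact 2 gives
$$\|y_n-A_n\mu_n\|^2+\frac{Q_{A_n}(\mu_n)}{1+\eta_n}=O\big(\sigma_n^2\log(1/\sigma_n)\big).$$
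Thus $\mu_n\to\xi(x)$. Since $Q_A(\xi(x))>0$, we also get $\eta_n\to\infty$. Hence (6) applies. Dropping its first term and maximizing over $\nu$ proves (12).

*Claim (i).* The entries of $Ws$ are bounded away from zero. Choosing $\mu=Ws$ and $\nu=1$ in (6) gives $\ell_\sigma(A;y)\ge-\|z\|^2/2-C$ for small $\sigma$, with $C$ constant. Fatou's lemma and (12) give (i).

*Claim (ii).* Write $y_n=x+\sigma_nz$ and $\ell_n=\ell_{\sigma_n}(A_n;y_n)$. Let $p_n(y)=\mathbb E_{u\sim D(\beta)}\varphi_{\sigma_n}(y-A_nu)$. By Jensen's inequality, $\ell_n\le\log p_n(y_n)$. The density of $y_n$ is at most $C_1=1/\mathrm{vol}(A_0)$. So, for every Borel set $\mathcal B$,
$$\mathbb E\big[e^{\ell_n};\,y_n\in\mathcal B\big]\le C_1\int_{\mathcal B}p_n. \tag{13}$$
Taking $\mathcal B=\mathbb R^d$ shows that the positive parts of the $\ell_n$ are uniformly integrable.

Suppose that $\|A_n\|\to\infty$ along a subsequence. We may assume that $A_n/\|A_n\|$ has a nonzero limit. Then $\|A_nu\|\to\infty$ for almost every $u$, and $\int_{\mathcal B}p_n\to0$ for every ball $\mathcal B$. By (13) and the tightness of $y_n$, we get $\ell_n\to-\infty$ in probability. Hence $\mathbb E\ell_n\to-\infty$, a contradiction.

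Now let $A_n\to A$. On the event $x\notin\mathrm{conv}(A)$ we have $p_n(y_n)\to0$, so $\ell_n\to-\infty$. This event must therefore have probability zero, which means that $A$ is feasible. Then (12) holds almost surely, and the reverse Fatou lemma gives (ii).

*The case $M>d$.* Let $\mathcal H$ be a $d$-dimensional affine space containing the columns of $A$. By Pythagoras' theorem,
$$\bar{\mathcal L}_\sigma(A)=\bar{\mathcal L}^{\mathcal H}_\sigma(A)-\frac{\mathbb E\,\mathrm{dist}(x,\mathcal H)^2}{2\sigma^2},$$
where $\bar{\mathcal L}^{\mathcal H}_\sigma$ is the $d$-dimensional objective for the data projected onto $\mathcal H$. For (i), take $\mathcal H=\mathrm{aff}(A_0)$. For (ii), the bound $\bar{\mathcal L}^{\mathcal H}_\sigma\le d\log(1/\sigma)-C_0$ forces $\mathbb E\,\mathrm{dist}(x,\mathcal H_n)^2\to0$. Thus $\mathcal H_n$ can be mapped to $\mathrm{aff}(A_0)$ by rigid motions that tend to the identity. The projected data then converge to $x$ almost surely and have uniformly bounded densities. These were the only properties of $y_n$ used above. ∎

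### B. Proof of Lemma 1

The values $F(A_n,W_n)\le F(A_0^n,I)$ are bounded above. The first term of (3) is bounded below by Fact 1, and $-\mathbb E\log(Ws)_i\ge\max\{0,-\log r_i\}$. So the row sums of $W_n$ are bounded away from zero, and the first term is bounded above. For any feasible pair, Fact 1 also gives
$$Q_A(Ws)\ge(\min_js_j)\sum_{i,j}W_{ij}\|a_i-v_j\|^2.$$
Row $i$ has an entry of at least $r_i/N$, so $A_n$ is bounded. Each limit point $(A,W)$ is therefore admissible, with $AW=A_*$.

Let $(A',W')$ be any admissible pair with $A'W'=A_*$. If $W'$ is invertible, then $(A_0^nW'^{-1},W')$ is feasible for the $n$th problem and converges to $(A',W')$. This gives $F(A,W)\le F(A',W')$.

We reduce the general case to this one. First, project the columns of $A'$ orthogonally onto $\mathrm{aff}(A_*)$. This preserves $A'W'=A_*$ and, by (1), does not increase $F$. Afterwards $\mathrm{aff}(A')=\mathrm{aff}(A_*)$. Second, by passing to $(A'K_t^{-1},K_tW')$ and using continuity, we may assume that $W'$ is positive.

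Third, append the row $\mathbf 1^\top$ to both $A'$ and $A_*$. The resulting matrices have the same size and the same column space. So there is an invertible $T$ with $A'T=A_*$ and $\mathbf 1^\top T=\mathbf 1^\top$. The determinant of $W'_\lambda=(1-\lambda)W'+\lambda T$ is a nonzero polynomial in $\lambda$. For all small $\lambda>0$, the matrix $W'_\lambda$ is thus invertible, lies in $\Delta^N$, and satisfies $A'W'_\lambda=A_*$. Letting $\lambda\to0$ finishes the proof. ∎

### C. Proof of Lemma 2

Write $s=\gamma/\mathbf 1^\top\gamma$, where the $\gamma_j$ are independent unit exponentials. Frullani's integral gives
$$\mathbb E\log(p^\top s)=\int_0^\infty\Big(e^{-\lambda}-\prod_j\frac1{1+\lambda p_j}\Big)\frac{\mathrm d\lambda}\lambda-\mathbb E\log\mathbf 1^\top\gamma.$$
It suffices to show that, for each $\lambda>0$, the columns of $K_t$ are the only maximizers of $\sum_j\log(1+\lambda p_j)$ under the given constraints. This is a known type of extremal problem (see, e.g., [14]), and we include the short argument.

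A column of $K_t$ has $d$ entries equal to $p_-=(1-1/t)/N$ and one equal to $p_+=p_-+1/t$. By Cauchy–Schwarz,
$$p_j-\tfrac1N=(p-\mathbf 1/N)^\top(e_j-\mathbf 1/N)\le\frac d{Nt},$$
so $p_j\le p_+$. Let $\pi_2$ be the quadratic that matches $q\mapsto\log(1+\lambda q)$ at $p_+$, and in value and slope at $p_-$. The logarithm has a positive third derivative. Hence $\log(1+\lambda q)-\pi_2(q)$ is a positive multiple of $(q-p_-)^2(q-p_+)$, which is nonpositive on $[0,p_+]$. The sum $\sum_j\pi_2(p_j)$ is fixed by the constraints, so the inequality follows. Equality requires $p_j\in\{p_-,p_+\}$ for all $j$, and then exactly one entry is $p_+$.

For the concavity, let $t>1$ and $Y=1/(X+t-1)$. Differentiation gives
$$G''(t)/G(t)=-\mathrm{var}(Y)-\tfrac2t\big(\mathbb EY-\tfrac1t\big).$$
This is negative, because $\mathbb EY\ge1/t$ by Jensen's inequality. Continuity extends the conclusion to $t=1$. ∎

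### D. Proof of Lemma 3

Let $P=\sum_jm_j^2s_j-U$. We have $P\ge1-U=\kappa(1-\|s\|^2)$, whose reciprocal is integrable, as seen in the proof of Theorem 2. So $\mathbb E\log P$ has the partial derivatives $2m_j\mathbb E[s_j/P]$.

Take a minimizer of $\mathbb E\log P$ over the compact set of vectors $m\ge\mathbf 1$ with the given mean. Suppose that it is not constant, and relabel so that $m_1>m_2=\min_jm_j$. We will show that
$$m_1\mathbb E[s_1/P]>m_2\mathbb E[s_2/P].$$
Moving $m_1$ and $m_2$ toward each other then lowers the value, a contradiction.

Use the variables of Fact 3, and put $\tau=2\Theta-1$, which is uniform on $(-1,1)$. Let $\mathbb E_*$ denote expectation after reweighting the law of $s$ by $S/P$. Our goal becomes
$$\mathbb E_*[-\tau]<\frac{m_1-m_2}{m_1+m_2}=\tanh\big(\tfrac14\log(1+k)\big),\qquad k:=\frac{m_1^2}{m_2^2}-1>0. \tag{14}$$
Let $P_-$ be the value of $P$ at $\tau=-1$, that is, at the point $Se_2+(1-S)\zeta$. Put $H=m_2^2S/P_-$. Direct expansion gives
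$$\frac P{P_-}=1+\frac H2\Big[k(1+\tau)+\frac{\kappa S}{m_2^2}(1-\tau^2)\Big]. \tag{15}$$

*First we average over $\tau$.* Given $(S,\zeta)$, $P$ is a strictly concave quadratic in $\tau$, and it is positive on $[-1,1]$. So it is proportional to $(\coth a+\tau)(\coth b-\tau)$ for some $a,b>0$. Comparing the values at $\tau=\pm1$ gives
$$\Lambda:=a-b=\tfrac12\log(1+kH)>0.$$
Integrate by partial fractions, and use $a\coth a=1+\sum_{n\ge1}2a^2/(a^2+\pi^2n^2)$. We obtain
$$\begin{aligned}\mathbb E_*[-\tau\mid S,\zeta]&=\frac{a\coth a-b\coth b}{a+b}=\sum_{n\ge1}\frac{2\Lambda\pi^2n^2}{(a^2+\pi^2n^2)(b^2+\pi^2n^2)}\\&\le\sum_{n\ge1}\frac{2\Lambda}{\Lambda^2+\pi^2n^2}=\coth\Lambda-\frac1\Lambda\le\tanh\frac\Lambda3.\end{aligned}$$
With $q=2\Lambda/3$, the last inequality is equivalent to $3q\le2\sinh q+\tanh q$. This holds because $2\cosh q+\cosh^{-2}q\ge3$ by AM-GM.

The function $H\mapsto\tanh(\frac16\log(1+kH))$ is increasing and concave. Hence
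$$\mathbb E_*[-\tau]\le\tanh\big(\tfrac16\log(1+k\,\mathbb E_*H)\big).$$
Since $1+\frac32k<(1+k)^{3/2}$, (14) follows once we prove that $\mathbb E_*H\le3/2$.

*Second we average over $S$.* Fix $\zeta$. The function $P_-$ is concave and nonnegative in $S\in[0,1]$. Therefore $H$ is nondecreasing, and
$$\chi(S):=2\kappa m_2^2(1-S)/P_-$$
is nonincreasing. Since $m_2=\min_jm_j\ge1$, we have $P\ge m_2^2(1-U)$. This gives $P_-\ge2\kappa m_2^2S(1-S)$, that is, $S\chi(S)\le1$.

The reweighted conditional density of $S$ is proportional to
$$S(1-S)^{N-3}\,H\int_{-1}^1\frac{P_-}P\,\mathrm d\tau.$$
By (15), the last factor is nonincreasing in $S$. By Chebyshev's inequality for monotone functions, deleting it can only increase the mean of $H$. As $H=S\chi/(2\kappa(1-S))$, we get
$$\mathbb E_*[H\mid\zeta]\le\frac1{2\kappa}\cdot\frac{\int_0^1S^3(1-S)^{N-5}\chi^2\,\mathrm dS}{\int_0^1S^2(1-S)^{N-4}\chi\,\mathrm dS}. \tag{16}$$

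Let $N\ge6$. Use $S\chi\le1$ in the numerator, and then delete the remaining factor $\chi$ from both integrals by Chebyshev's inequality. The right side of (16) is at most
$$\frac1{2\kappa}\cdot\frac{\int_0^1S^2(1-S)^{N-5}\,\mathrm dS}{\int_0^1S^2(1-S)^{N-4}\,\mathrm dS}=\frac{N-1}{2\kappa(N-4)}\le\frac54.$$

Let $N=5$. Now $2\kappa=5/2$, and we must bound the ratio of integrals in (16) by $15/4$. Let $l=l(\lambda)$ be the length of the interval $\{S:\chi(S)>\lambda\}$. It is nonincreasing, and $l\le\min\{1,1/\lambda\}$. The layer-cake formula gives
$$\frac{15}4\int_0^1S^2(1-S)\chi\,\mathrm dS-\int_0^1S^3\chi^2\,\mathrm dS=\int_0^\infty l^3\Big(\frac54-\frac{15}{16}l-\frac\lambda2l\Big)\mathrm d\lambda.$$
We split the last integral into three ranges.

- On $[0,1]$, Chebyshev's inequality gives $\int_0^1\lambda l^4\,\mathrm d\lambda\le\frac12\int_0^1l^4\,\mathrm d\lambda$. This range contributes at least $\int_0^1l^3(\frac54-\frac{19}{16}l)\,\mathrm d\lambda\ge l(1)^3/16$.
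- On $[1,5/4]$, the bound $\lambda l\le1$ shows that the integrand is at least $l^3(\frac34-\frac{15}{16}l)\ge-\frac3{16}l(1)^3$. This range contributes at least $-3\,l(1)^3/64$.
- On $[5/4,\infty)$ we have $l\le4/5$, so the same bound $l^3(\frac34-\frac{15}{16}l)$ is nonnegative.

The total is nonnegative. Thus $\mathbb E_*H\le3/2$ for every $N\ge5$, which proves (14). ∎

## References

[1] R. Wu, W.-K. Ma, Y. Li, A. M.-C. So, and N. D. Sidiropoulos, "Probabilistic simplex component analysis," *IEEE Trans. Signal Process.*, vol. 70, pp. 582–599, 2022. arXiv:2103.10027.

[2] C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi, and A. Ambikapathi, "Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: The no-pure-pixel case," *IEEE Trans. Geosci. Remote Sens.*, 2015.

[3] C. Huang, M. Shao, W.-K. Ma, and A. M.-C. So, "SISAL revisited," *SIAM J. Imaging Sci.*, vol. 15, pp. 591–624, 2022.

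[4] N. Granot, T. Diskin, N. Dobigeon, and A. Wiesel, "Probabilistic simplex component analysis by importance sampling," arXiv:2302.11230, 2023.

[5] S. A. H. Saberi, A. Najafi, A. Motahari, and B. H. Khalaj, "Fundamental limits of learning high-dimensional simplices in noisy regimes," arXiv:2506.10101, 2025.

[6] R. E. Turner and M. Sahani, "Two problems with variational expectation maximisation for time series models," in *Bayesian Time Series Models*, Cambridge Univ. Press, 2011.

[7] P. Reizinger *et al.*, "Embrace the gap: VAEs perform independent mechanism analysis," arXiv:2206.02416, 2022.

[8] B. Ghorbani, H. Javadi, and A. Montanari, "An instability in variational inference for topic models," in *Proc. ICML*, 2019.

[9] D. Doutsas and B. Figliuzzi, "Beyond Gaussian and Dirichlet β-VAEs: Critical thresholds for the local stability of posterior collapse," arXiv:2612.25602, 2026.

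[10] V. T. Rajan, "Optimality of the Delaunay triangulation in $\mathbb R^d$," *Discrete Comput. Geom.*, 1994.

[11] A. Tasissa, P. Tankala, J. M. Murphy, and D. Ba, "K-Deep Simplex: Manifold learning via local dictionaries," arXiv:2012.02134.

[12] J. Anderson, N. Goyal, and L. Rademacher, "Efficient learning of simplices," in *Proc. COLT*, 2013.

[13] B. S. Clarke and A. R. Barron, "Jeffreys' prior is asymptotically least favorable under entropy risk," *J. Statist. Plann. Inference*, 1994.

[14] B. Rodin, "Variance and the inequality of arithmetic and geometric means," *Rocky Mountain J. Math.*, 2017.
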